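\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\UU{\mathbb{U}}
\def\dd{{\rm d}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\cE{{\cal E}}
\def\cT{{\cal T}}
\def\eop{\hfill$\square$}

\begin{document}
\title{On Frequency Estimation for Partially Observed Processes
with Small Noise When the Signal Has Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodic signal of unknown frequency is multiplied by a hidden
Ornstein--Uhlenbeck process and observed in white noise of level $\eps\to0$.
The known limit theorems for the maximum likelihood and Bayes estimators
require a signal separated from zero and give the rate $\eps^{1/2}$. We remove
this requirement. If at least one period is observed, our result covers every
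non-constant $C^3$ signal, whatever its zero set. A simple zero improves the
rate to $\eps^{3/4}$ and makes the limit mixed normal. This is the case of the
harmonic signal. Without simple zeros the rate is $\eps^{1/2}$, and each double
zero adds a random term to the Fisher information. We find the information in
closed form, prove local asymptotic mixed normality and the efficiency of both
estimators, and determine which moments of the normalized error stay bounded.
\end{abstract}

\section{Introduction}

A carrier of unknown frequency with a randomly fading amplitude is a basic model
of Doppler measurements. We study it in the form considered by Chernoyarov and
Kutoyants \cite{ChK}:
\begin{align}
\dd X_t&=f(\vt t)Y_t\,\dd t+\eps\,\dd W_t, & X_0&=0,\label{X}\\
\dd Y_t&=-aY_t\,\dd t+b\,\dd V_t, & Y_0&=y_0.\label{Y}
\end{align}
The Wiener processes $W,V$ are independent. The function $f$ of period $1$ and
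the constants $a,b>0$ and $y_0$ are known. Only $X^T=(X_t,0\le t\le T)$ is
observed, and the frequency $\vt\in\Theta=(\alpha,\beta)$,
$0<\alpha<\beta<\infty$, is unknown. Its true value is denoted by $\vt_0$. We
let $\eps\to0$ with $T$ fixed.

Let ${\cal F}_t=\sigma(X_s,s\le t)$, $m(\vt,t)=\Ex_\vt(Y_t|{\cal F}_t)$ and
$M(\vt,t)=f(\vt t)m(\vt,t)$. The likelihood is (see \cite{LS})
\[
L(\vt)=\exp\Big\{\frac1{\eps^2}\int_0^TM(\vt,t)\,\dd X_t
-\frac1{2\eps^2}\int_0^TM(\vt,t)^2\dd t\Big\},
\]
and we take its version continuous in $\vt$. The maximum likelihood estimator
(MLE) $\hat\vt_\eps$ is any measurable maximizer of $L$ on $[\alpha,\beta]$. The
Bayes estimator (BE) $\tilde\vt_\eps$ is the posterior mean for a prior density
that is continuous and positive on $[\alpha,\beta]$.

The main theorem of \cite{ChK} states that the MLE is asymptotically normal with
the rate $\sqrt\eps$, provided that $f\in C^2$ and $\inf f>0$. Kutoyants
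\cite{K19} extended it to general time-dependent coefficients and added the BE,
convergence of moments and efficiency. In \cite{K20a} he treated a slowly
vanishing state noise. In these works too the coefficient of $Y_t$ in
\eqref{X} is separated from zero. For the present model the information found in
\cite{K19} is
\begin{equation}\label{I0}
{\rm I}_0=\frac b2\int_0^T\frac{t^2f'(\vt_0t)^2}{|f(\vt_0t)|}\,\dd t .
\end{equation}
Below, the integrand is taken to be $0$ where $f(\vt_0t)=0$. The denominator is
missing in the formula of \cite{ChK}. It is needed, since the law of $X$ does not
change when $(f,b,y_0)$ is replaced by $(cf,b/c,y_0/c)$. The estimators of
\cite{K20b}, based on quadratic variation, also have the rate $\sqrt\eps$. This
rate corresponds to the rate $n^{-1/4}$ of volatility estimation from noisy data
\cite{GJ}.

The condition $\inf f>0$ excludes the harmonic signal, which is the motivating
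example of \cite{ChK}. We show that for this signal both the rate and the type of
the limit law are different. Put
\begin{equation}\label{kappa}
\kappa_1=\sqrt2\,\Gamma(3/4)^2\approx2.124,\qquad
\kappa_2=8\pi\,\frac{\Gamma(5/6)^2}{\Gamma(1/3)^2}\approx4.462,
\end{equation}
and let $\zeta\sim{\cal N}(0,1)$ be independent of $Y$. The following examples
are special cases of Theorem \ref{T1}. In them we suppose that $\vt_0T\ge1$ and
$f(\vt_0T)\ne0$, and the sums run over the zeros $\tau\in(0,T)$ of $f(\vt_0t)$.

{\bf Example 1.} If $f(z)=A\cos(2\pi z)$, $A>0$, then
\[
\frac{\hat\vt_\eps-\vt_0}{\eps^{3/4}}\Longrightarrow\frac\zeta{\sqrt J},\qquad
J=\frac{\kappa_1(2\pi A)^{3/2}}{\sqrt{b\vt_0}}\sum_\tau\tau^2Y_\tau^2 .
\]

{\bf Example 2.} If $f(z)=1+\cos(2\pi z)$, then
\[
\frac{\hat\vt_\eps-\vt_0}{\eps^{1/2}}\Longrightarrow\frac\zeta{\sqrt J},\qquad
J={\rm I}_0+\frac{2\pi^2\kappa_2}{b}\sum_\tau\tau^2Y_\tau^2 .
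\]

{\bf Example 3.} If $f\in C^3$ is not constant and $f'=f''=0$ at all its zeros,
as for a train of smooth positive pulses separated by pauses, then
$\eps^{-1/2}(\hat\vt_\eps-\vt_0)\Rightarrow{\cal N}(0,{\rm I}_0^{-1})$.

The exponent $3/4$ has a simple informal explanation. Let $\tau$ be a simple
zero. A change of the frequency by $\delta$ changes $X_{\tau+h}-X_{\tau-h}$ by a
quantity of order $\delta hY_\tau$. The fluctuations of $Y$ contribute $h^{5/2}$
to this increment, and the noise contributes $\eps h^{1/2}$. With $h=\sqrt\eps$
one can therefore detect $\delta\approx\eps^{3/4}/|Y_\tau|$.

The expansion of the Riccati equation used in \cite{ChK} fails near the zeros.
We replace it there by two non-asymptotic inequalities. One comes from the least
squares interpretation of the Kalman--Bucy filter (see \cite{W}), the other from
F\"ollmer's entropy bound (see \cite{Le}). They are proved in the next section,
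where we also compute the constants \eqref{kappa}. Section 3 contains the theorem
and its proof. The passage from the likelihood ratio to the estimators follows
Ibragimov and Khasminskii \cite{IH}.

\section{Auxiliary results}

The symbols $\Pb_\vt,\Ex_\vt$ refer to the pair $(X,Y)$, whereas likelihood
ratios and contiguity always refer to the laws of $X$ alone. The letters $c,C$
denote positive constants that do not depend on $\eps\le1$.

Fix $\vt_1,\vt_2\in[\alpha,\beta]$ and write $G_i(t)=f(\vt_it)/\eps$,
$m_i(t)=m(\vt_i,t)$. The Kalman--Bucy equations (\cite{LS}, Theorem 10.1) are
\begin{align}
\dd m_i&=-am_i\,\dd t+K_i\,(\eps^{-1}\dd X_t-G_im_i\,\dd t),& m_i(0)&=y_0,
\label{kf}\\
\gamma_i'&=b^2-2a\gamma_i-K_i^2,\qquad K_i=\gamma_iG_i,&\gamma_i(0)&=0 .
\label{ric}
\end{align}
We have $0<\gamma_i(t)\le b^2t$ for $t>0$. In this section we work under
$\Pb_{\vt_1}$, so that $\bar W_t=\eps^{-1}X_t-\int_0^tG_1m_1\dd s$ is a Wiener
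process. With $D=G_2m_2-G_1m_1$,
\begin{equation}\label{llr}
\ln\frac{L(\vt_2)}{L(\vt_1)}=\int_0^TD_t\,\dd\bar W_t-\frac12\int_0^TD_t^2\,\dd t .
\end{equation}
Put $S=G_2-G_1$ and $B=a+K_2G_2>0$, and define the deterministic functions
$q,\rho,\sigma$ by
\[
q'=K_2\rho,\quad q(0)=0,\qquad \rho=S-G_2q,\qquad \sigma=K_2-(1-q)K_1 .
\]
In Lemmas \ref{L1}--\ref{L3}, $I=[s,t]\subset[0,T]$ and
$\bar D_v=\Ex_{\vt_1}(D_v|{\cal F}_s)$ for $v\in I$.

\begin{lemma}\label{L1}
We have $D=\rho\,m_1+G_2\eta$, where
$\dd\eta=-B\eta\,\dd t+\sigma\,\dd\bar W$, $\eta_0=0$. Moreover,
\begin{equation}\label{Dbar}
\int_I\big(\bar D_v-\rho(v)e^{-a(v-s)}m_1(s)\big)^2\dd v
\le\frac{\eta_s^2}{\gamma_2(s)},
\end{equation}
where the right side is read as $0$ if $s=0$.
\end{lemma}
{\bf Proof.} Put $\eta=m_2-(1-q)m_1$. Then $D=\rho m_1+G_2\eta$. The equation for
$\eta$ follows from $\dd m_1=-am_1\dd t+K_1\dd\bar W$ and
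$\dd m_2=-am_2\dd t+K_2(\dd\bar W-D\,\dd t)$. The difference in \eqref{Dbar}
equals $G_2(v)e^{-\int_s^vB}\eta_s$, and by \eqref{ric}
\[
\frac{\dd}{\dd v}\,\frac{e^{-2\int_s^vB}}{\gamma_2(v)}
=-\Big(G_2^2+\frac{b^2}{\gamma_2^2}\Big)e^{-2\int_s^vB}.
\]
Integration over $I$ gives \eqref{Dbar}.\eop

The size of $\rho$ is governed by the functional
\[
\cE_I(\psi)=\int_I\big[(S-G_2\psi)^2+b^{-2}\psi'^2\big]\dd v ,
\]
which we consider on Lipschitz functions $\psi$.

\begin{lemma}\label{L2}
If $s>0$, then for every $\psi$
\[
e^{-2a|I|}\inf\cE_I\le\int_I\rho^2\dd v\le
e^{2a|I|}\Big[\cE_I(\psi)+\frac{(\psi(s)-q(s))^2}{\gamma_2(s)}\Big].
\]
If $s=0$ and $\psi(0)=0$, the upper bound holds without the last term.
\end{lemma}
{\bf Proof.} Since $S-G_2\psi=\rho-G_2(\psi-q)$, equation \eqref{ric} gives
\[
e^{2av}\frac{\dd}{\dd v}\frac{e^{-2av}(\psi-q)^2}{\gamma_2}
=(S-G_2\psi)^2+\frac{\psi'^2}{b^2}-\rho^2
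-\Big(\frac{\psi'}b-\frac{b(\psi-q)}{\gamma_2}\Big)^2 .
\]
Multiplying by $e^{-2av}$ and integrating, we get the upper bound. For the lower
bound apply the same identity to the solution of $\psi'=b^2(\psi-q)/\gamma_2$,
$\psi(t)=q(t)$. The case $s=0$ follows by letting $s\downarrow0$, because then
$\psi(s)-q(s)=O(s)$ and $\gamma_2(s)\sim b^2s$.\eop

Call a pair of functions $(\chi,\lambda)$ on $[0,T]$ {\it admissible} if both are
Lipschitz and
\[
\chi(0)=0,\qquad \lambda>0,\qquad|\lambda'|\le1,\qquad\lambda|G_2|\le1 .
\]
Put $\varrho_s=(1-\chi(s))^2\gamma_1(s)/\gamma_2(s)$,
${\cal H}_s=\varrho_s-1-\ln\varrho_s$ for $s>0$, and ${\cal H}_0=0$.

\begin{lemma}\label{L3}
For every admissible pair,
\[
\Ex_{\vt_1}\int_I(D-\bar D)^2\dd v\le{\cal H}_s
+2\big(\gamma_1(s)+b^2|I|\big)\cE_I(\chi)
+2(1+b^2)\int_I\frac{\chi^2}\lambda\,\dd v .
\]
\end{lemma}
{\bf Proof.} Let ${\bf Q}_i$ be the law of $X$ in the system \eqref{X}, \eqref{Y}
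on $I$ with $\vt=\vt_i$, $X_s=0$ and $Y_s\sim{\cal N}(0,\gamma_i(s))$. The
filters of these two systems satisfy \eqref{kf} with the same $K_i$ and with
$m_i(s)=0$. The processes $m_i-\Ex_{\vt_1}(m_i|{\cal F}_s)$ satisfy the same
linear equations driven by the innovation, and also start from zero. By
\eqref{llr} the left side of the inequality is therefore twice the relative
entropy of ${\bf Q}_1$ with respect to ${\bf Q}_2$.

In the first system define $\bar Y$ by
$\bar Y'=-a\bar Y+(Y-\bar Y)/\lambda$, $\bar Y_s=Y_s$, and put $\xi=Y-\bar Y$.
The process $\bar Y$ is an average of past values of $Y$ with total weight at
most $1$. So $\Ex Y^2$ and $\Ex\bar Y^2$ do not exceed $\gamma_1(s)+b^2|I|$.
Further, $\dd\xi=-(a+1/\lambda)\xi\,\dd v+b\,\dd V$ and $\xi_s=0$. As
$\lambda'\ge-1$, we have
$(\Ex\xi^2-b^2\lambda)'\le-2(\Ex\xi^2-b^2\lambda)/\lambda$, whence
$\Ex\xi^2\le b^2\lambda$.

The process $\tilde Y=Y-\chi\bar Y$ satisfies
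\[
\dd\tilde Y=-a\tilde Y\dd v+b\,\dd\tilde V,\qquad
\eps^{-1}\dd X=G_2\tilde Y\dd v+\dd\tilde W,
\]
where $\dd\tilde V=\dd V-U_1\dd v$, $\dd\tilde W=\dd W-U_2\dd v$ and
\[
U_1=b^{-1}\big(\chi'\bar Y+\chi\xi/\lambda\big),\qquad
U_2=(S-G_2\chi)Y+G_2\chi\xi .
\]
Thus $X$ is the same function of $(\tilde Y_s,\tilde V,\tilde W)$ as the
observation in the second system is of $(Y_s,V,W)$. Relative entropy does not
increase under a measurable map. The law of a Wiener process with an adapted
drift $U$ has entropy at most $\frac12\Ex\int|U|^2$ with respect to the Wiener
measure \cite{Le}. We use this bound conditionally on $Y_s$ and add the entropy
${\cal H}_s/2$ of the law of $\tilde Y_s$ with respect to
${\cal N}(0,\gamma_2(s))$. Hence the left side is at most
${\cal H}_s+\Ex\int_I(U_1^2+U_2^2)\dd v$. It remains to insert the moment bounds
and $G_2^2\lambda\le1/\lambda$.\eop

Lemmas \ref{L1}--\ref{L3} together give
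\begin{equation}\label{basic}
\Ex_{\vt_1}\int_ID^2\dd v\le C\big[\mu(I)+{\cal R}_s\big],\qquad
\mu(I)=\cE_I(\chi)+\int_I\frac{\chi^2}\lambda\,\dd v,
\end{equation}
where $C$ depends only on $a,b,y_0,T$, and
\[
{\cal R}_0=0,\qquad
{\cal R}_s={\cal H}_s+\frac{(\chi(s)-q(s))^2+\Ex_{\vt_1}\eta_s^2}{\gamma_2(s)}
\quad(s>0).
\]
We regard $\mu$ as a measure on $[0,T]$.

Near a zero of order $k$ the rescaled functional $\cE_I$ will turn into
\[
{\cal A}_{\mathbb D}(\Psi)=\int_{\mathbb D}
\big[(ky^{k-1}-y^k\Psi)^2+\Psi'^2\big]\dd y .
\]

\begin{lemma}\label{L4}
Let $k\in\{1,2\}$ and $N=2k+2$. The minimum of ${\cal A}_{\mathbb D}$ over
$H^1_{\rm loc}(\mathbb D)$ equals $\kappa_k$ for $\mathbb D=\mathbb R$ and
$\kappa_k/N$ for $\mathbb D=(-\infty,0]$. The minimizers are of class $C^1$ and
equal $k/y+O(|y|^{-N})$ at infinity.
\end{lemma}
{\bf Proof.} For $j=0,1$ and $y>0$ put
\begin{align*}
F_j(s)&=-\frac{k\pi}N\,
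\frac{N^{2(s-1)/N}\,\Gamma(\frac sN)\Gamma(\frac{s+1}N)}
{\Gamma(\frac1N)\Gamma(\frac2N)}\,
\frac{\sin\frac{\pi(s+j)}N}{\sin\frac{\pi(1+j)}N\,\sin\frac{\pi(s-1)}N},\\
\Psi_j(y)&=\frac1{2\pi i}\int_{\Re s=1/2}F_j(s)y^{-s}\dd s .
\end{align*}
The function $F_j$ decays exponentially in vertical strips and satisfies
$F_j(s+N)=s(s+1)F_j(s)$. In the strip $-2\le\Re s<N+1$ it has only two poles,
both simple: $s=1$, with residue $-k$, and $s=j-1$. Moving the contour to
$\Re s=-2$, we see that $\Psi_j\in C^1[0,\infty)$, $\Psi_0(0)=0$ and
$\Psi_1'(0)=0$. Moving it to the right, we get
\[
\Psi_j(y)-\frac ky=\frac1{2\pi i}\int_{\Re s=s_0}F_j(s)y^{-s}\dd s,
\qquad1<s_0<N+1 .
\]
This gives the behaviour of $\Psi_j$ and $\Psi_j'$ at infinity. With $s_0=N+1/2$
and the functional equation it also gives $\Psi_j''=y^{2k}(\Psi_j-k/y)$, which is
the Euler equation of ${\cal A}$.

The difference of two functions with finite ${\cal A}_{\mathbb D}$ lies in
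$H^1(\mathbb D)$. Integration by parts then shows that $\Psi_1$ is the minimizer
on $[0,\infty)$ and that the odd extension of $\Psi_0$ is the minimizer on
$\mathbb R$. The map $\Psi(y)\mapsto-\Psi(-y)$ exchanges the two half-lines and
preserves ${\cal A}$. Another integration by parts and Mellin inversion yield
\[
{\cal A}_{[0,\infty)}(\Psi_j)=-k\int_0^\infty y^{2k-1}
\Big(\Psi_j-\frac ky\Big)\dd y=-kF_j(2k).
\]
By the reflection formula for the Gamma function,
\[
-kF_0(2k)=\frac{k^2\pi N^{1-6/N}\Gamma(1-\frac1N)^2}
{\Gamma(\frac2N)^2\sin\frac{3\pi}N}=\frac{\kappa_k}2,\qquad
\frac{F_1(2k)}{F_0(2k)}=\frac1{4\cos^2\frac\pi N}.
\]
The last ratio equals $2/N$ for $N=4$ and $N=6$.\eop

\section{Main result}

We suppose that $f\in C^2$ has period $1$ and is not constant on $[0,\vt_0T]$. A
zero $z$ of $f$ is {\it simple} if $f'(z)\ne0$. Consider two conditions.

\begin{description}
\item[${\cal C}_1$.] $f$ has a simple zero in $(0,\vt_0T]$.
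\item[${\cal C}_2$.] Either $f\in C^3$ and $f$ has no simple zeros, or $f$ has no
zeros at all.
\end{description}

If $f\in C^3$ and $\vt_0T\ge1$, then exactly one of them holds. The zero set may
be infinite and may have positive measure. Under ${\cal C}_k$ put
\[
h=\eps^{1/(k+1)},\qquad
\varphi=h^{3/2}=\begin{cases}\eps^{3/4},&k=1,\\ \eps^{1/2},&k=2,\end{cases}
\]
\[
\cT=\big\{\tau\in(0,T]:\ f(\vt_0\tau)=0,\ f^{(k)}(\vt_0\tau)\ne0\big\}.
\]
Let $\iota_\tau=1$ for $\tau<T$ and $\iota_T=1/(2k+2)$. The random Fisher
information is
\begin{equation}\label{J}
J=\begin{cases}
\displaystyle\frac{\kappa_1}{\sqrt{b\vt_0}}\sum_{\tau\in\cT}
\iota_\tau\,\tau^2\,|f'(\vt_0\tau)|^{3/2}\,Y_\tau^2,&k=1,\\[3ex]
\displaystyle{\rm I}_0+\frac{\kappa_2}{2b}\sum_{\tau\in\cT}
\iota_\tau\,\tau^2\,|f''(\vt_0\tau)|\,Y_\tau^2,&k=2.
\end{cases}
\end{equation}
By Rolle's theorem $f^{(k)}(\vt_0t)$ vanishes between any two points of $\cT$.
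Since $f^{(k)}$ is Lipschitz, $\sum_\cT|f^{(k)}(\vt_0\tau)|<\infty$. Under
${\cal C}_2$ we have $f'^2\le C|f|$, see \eqref{gl} below, so ${\rm I}_0$ is
finite. Hence $0<J<\infty$ a.s.\ and $\Ex J<\infty$.

Let $p_*\le\infty$ be the number of points of $\cT$ if $k=1$, and let
$p_*=\infty$ if $k=2$. The normalized likelihood ratio is
\[
Z_\eps(u)=\frac{L(\vt_0+\varphi u)}{L(\vt_0)},\qquad
u\in\UU_\eps=\Big[\frac{\alpha-\vt_0}\varphi,\frac{\beta-\vt_0}\varphi\Big].
\]
We write $\Pb^u,\Ex^u$ for $\Pb_{\vt_0+\varphi u},\Ex_{\vt_0+\varphi u}$.

\begin{theorem}\label{T1}
Suppose that ${\cal C}_k$ holds for $k=1$ or $k=2$, and let $\vt_\eps^*$ be the
MLE or the BE. Then, as $\eps\to0$, the following holds.
\begin{enumerate}
\item The model is locally asymptotically mixed normal (LAMN) at $\vt_0$. There
are statistics $\Delta_\eps,J_\eps$ such that, under $\Pb_{\vt_0}$,
\[
\ln Z_\eps(u)=u\Delta_\eps-\frac{u^2}2J_\eps+o_P(1)
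\]
uniformly on compact sets of $u$, $J_\eps-J\to0$ in probability, and
$(\Delta_\eps,J_\eps)\Rightarrow(\zeta\sqrt J,J)$.
\item The estimator is consistent,
$\varphi^{-1}(\vt^*_\eps-\vt_0)=\Delta_\eps/J_\eps+o_P(1)$, and
\[
\frac{\vt_\eps^*-\vt_0}\varphi\Longrightarrow\frac\zeta{\sqrt J}.
\]
\item For every $p>0$,
$\Ex_{\vt_0}|\varphi^{-1}(\vt^*_\eps-\vt_0)|^p\to\Ex|\zeta|^p\,\Ex J^{-p/2}$.
The limit is finite if and only if $p<p_*$.
\item The estimator is asymptotically efficient. Let ${\cal L}\ge0$ be bounded,
continuous, even and non-decreasing on $[0,\infty)$. Then all estimators
$\bar\vt_\eps$ satisfy
\begin{equation}\label{lam}
\lim_{R\to\infty}\liminf_{\eps\to0}\sup_{|\vt-\vt_0|\le R\varphi}
\Ex_\vt{\cal L}\Big(\frac{\bar\vt_\eps-\vt}\varphi\Big)
\ge\Ex{\cal L}\Big(\frac\zeta{\sqrt J}\Big),
\end{equation}
and for $\vt_\eps^*$ the supremum tends to the right side for each $R$.
\end{enumerate}
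\end{theorem}

{\bf Proof.} We first find the limit of $\int_0^TD^2\dd t$ in \eqref{llr}, then
deduce the LAMN property, and finally bound the tails of $Z_\eps$. Put
$g(t)=f(\vt_0t)$ and $\delta=\vt_2-\vt_1$.

The degeneracy of $f$ at a point is measured by
\[
n(z)=\Big(\sum_{j=0}^k|f^{(j)}(z)|^{12/(k+1-j)}\Big)^{1/12},
\]
a local scale of the kind used by Fefferman and Phong \cite{FP}. If $f$ has no
zeros, we put $n\equiv1$ instead. Let
\[
\mathbb B_r=\{t\in[0,T]:\ t\le r\ \text{ or }\ n(\vt_0t)\le r\}.
\]

\begin{lemma}\label{L5}
Fix $R>0$. For all $\vt_1,\vt_2\in[\alpha,\beta]$ with $\delta=\varphi u$,
$|u|\le R$, there is an admissible pair such that
\begin{equation}\label{mu1}
\mu([0,T])\le Cu^2,\qquad \chi^2/\lambda\le Cu^2 .
\end{equation}
If in addition $\vt_2\to\vt_0$, then
\begin{equation}\label{mu2}
\lim_{r\to0}\limsup_{\eps\to0}\mu(\mathbb B_r)=0,
\end{equation}
and $\chi(s)=\delta sf'(\vt_2s)/f(\vt_2s)$ for small $\eps$ at each $s$ with
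$g(s)\neq0$.
\end{lemma}
{\bf Proof.} If $f$ has no zeros, take $\chi=\delta tf'(\vt_2t)/f(\vt_2t)$ and
$\lambda=\eps/(1+\sup|f|)$. The density of $\mu$ is then at most $Cu^2$, and all
claims follow. So let $f$ have zeros. Then $f\in C^{k+1}$.

{\it Pointwise bounds.} We have $|f^{(j)}|\le n^{k+1-j}$ for $j\le k$. Hence
$|(n^{12})'|\le Cn^{11}$ and $n$ is Lipschitz. On $\{n>0\}$ put
\[
x=(|f|/n)^{1/k}\le n,\qquad \ell=(\eps/n)^{1/(k+1)},\qquad
\omega=\varphi^2(x+\ell)^{-4},
\]
and let $\omega=0$ on $\{n=0\}$. Note that
\begin{equation}\label{ell}
(x/\ell)^{k+1}=|f|\,x/\eps,\qquad \varphi^2\ell^{-3}=n^{3/(k+1)}\le Cn .
\end{equation}
There is $C_0\ge1$ such that $|f''(z')|\le C_0n(z)^{k-1}$ for $|z'-z|\le n(z)$.
We claim that
\begin{equation}\label{gl}
|f'|\le Cnx^{k-1}.
\end{equation}
For $k=1$ this is clear. For $k=2$ it is a local form of Glaeser's inequality
\cite{Gl}. Indeed, let $f'(z)\ne0$ and $d=|f'(z)|/(2C_0n(z))\le n(z)$. On
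$[z-d,z+d]$ we have $|f'|\ge|f'(z)|/2$, so by ${\cal C}_2$ there is no zero of
$f$ in this interval. Therefore $|f(z)|\ge d|f'(z)|/2$, which is \eqref{gl}.

It follows that on $\{f\ne0\}$ the logarithmic derivatives of $f$, $n$ and
$x/\ell$ are bounded by $C/x$, and that $|f''/f|\le C/x^2$. By Taylor's formula,
\begin{equation}\label{har}
|f(z')|\le C|f(z)|\qquad\text{for }|z'-z|\le x(z).
\end{equation}

{\it The pair.} Let $\Lambda=(f'/f)\min\{1,(x/\ell-1)_+\}$ on $\{f\neq0\}$ and
$\Lambda=0$ elsewhere. By \eqref{ell}, $\Lambda$ vanishes near the zeros of $f$,
so it is Lipschitz, and it equals $f'/f$ where $|f|x\ge2\eps$. The pair
\[
\chi(t)=\delta t\Lambda(\vt_2t),\qquad
\lambda(t)=\min\Big\{1,\ \inf_v\Big(|t-v|+\frac\eps{|f(\vt_2v)|}\Big)\Big\}
\]
is admissible and has the last property stated in the lemma. Below, functions of
$z$ are evaluated at $z=\vt_2t$.

Where $\Lambda\ne0$ we have $x\ge\ell$, that is, $\eps/|f|\le x$. There
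\eqref{har} gives $\lambda\ge c\eps/|f|$, and by \eqref{gl} and \eqref{ell}
\[
\frac{\chi^2}\lambda\le C\delta^2\frac{f'^2}{\eps|f|}
\le C\delta^2\frac{nx^{k-2}}\eps\le C\delta^2\ell^{-3}\le Cu^2n .
\]
Next, $|\Lambda|\le C(x+\ell)^{-1}$ and $|\Lambda'|\le C(x+\ell)^{-2}$ a.e.\ on
$\{n>0\}$. In particular $\varphi^2\Lambda^2\le C\varphi(1+\omega)$. The function
$f'-f\Lambda$ vanishes unless $n>0$ and $x\le2\ell$, and then
$|f'-f\Lambda|/\eps\le C\ell^{-2}$ by \eqref{gl}. Finally, Taylor's formula gives
\[
(S-\delta tf'/\eps)^2\le C\delta^4\eps^{-2}(n+|\delta|)^{2k-2}
\le Cu^2(n+\varphi).
\]
Thus the density of $\mu$ is at most
\begin{equation}\label{dens}
Cu^2\big[(t^2+\varphi)\,\omega+n+\varphi\big].
\end{equation}

{\it The integral of $\omega$.} Let $n_0=n(z_0)>0$ and
$\mathbb I=(z_0-c_0n_0,z_0+c_0n_0)$. We choose $c_0$, independent of $z_0$, so
that $n_0/2\le n\le2n_0$ on $\mathbb I$ and the oscillation of $f^{(k)}$ on
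$\mathbb I$ is at most $n_0/8$. Then
\begin{equation}\label{sub}
{\rm mes}\{z\in\mathbb I:\ x(z)\le y\}\le Cy,\qquad y>0 .
\end{equation}
To see this, fix a small $c_1>0$. For $y\ge c_1n_0$ the bound is trivial. Let
$y<c_1n_0$, and let $z_1$ belong to the set in \eqref{sub}. By $|f|=nx^k$ and
\eqref{gl}, the terms with $j<k$ make up a small part of $n(z_1)^{12}$. So
$|f^{(k)}(z_1)|\ge n(z_1)/2$, and $|f^{(k)}|\ge n_0/8$ on $\mathbb I$. On an
interval where $|f^{(k)}|\ge A$, the set $\{|f|\le v\}$ has measure at most
$C(v/A)^{1/k}$. Taking $v=2n_0y^k$ we obtain \eqref{sub}.

By \eqref{sub} and \eqref{ell},
$\int_{\mathbb I}\omega\,\dd z\le C\varphi^2\ell(z_0)^{-3}\le C|\mathbb I|$.
Every compact subset of $\{0<n\le r\}\cap[0,\beta T]$ is covered by finitely many
such intervals, centred in it, with each point covered at most twice. They all
lie in $\{0<n\le2r\}$. By periodicity,
\[
\int_{\{n\le r\}\cap[0,\beta T]}\omega\,\dd z
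\le C\,{\rm mes}\{z\in[0,1]:\ 0<n(z)\le2r\}.
\]
The right side does not depend on $\eps$, is bounded, and tends to $0$ as
$r\to0$. With \eqref{dens} this proves \eqref{mu1}. It also proves \eqref{mu2},
because $n(\vt_2t)\to n(\vt_0t)$ uniformly in $t$.\eop

The squared Hellinger distance is bounded by $2$ and by the relative entropy.
Hence \eqref{llr}, \eqref{basic} with $I=[0,T]$ and \eqref{mu1} with $R=1$ give
\begin{equation}\label{hel}
\Ex^0\big(Z_\eps^{1/2}(u_2)-Z_\eps^{1/2}(u_1)\big)^2\le C(u_2-u_1)^2,
\qquad u_1,u_2\in\UU_\eps .
\end{equation}
A Lipschitz curve in a Hilbert space is the integral of its derivative. So the
paths of $Z_\eps^{1/2}$ are absolutely continuous, and for almost all $u$
\begin{equation}\label{der}
\Ex^0\big(\partial_uZ_\eps^{1/2}(u)\big)^2\le C .
\end{equation}

In Lemmas \ref{L6}--\ref{L8} we take $\vt_i=\vt_0+\varphi u_i$ with fixed
$u_1\ne u_2$, put $u=u_2-u_1$, and use the pair of Lemma \ref{L5}. Away from the
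zeros the filter behaves as in \cite{ChK,K19}.

\begin{lemma}\label{L6}
Let $F\subset(0,T]$ be a compact interval on which $g\ne0$, and let
$\bar q=S/G_2$. Uniformly on $F$,
\begin{equation}\label{reg}
\gamma_i=b/|G_i|+O(\eps^2),\qquad q=\bar q+O(\eps\varphi).
\end{equation}
Moreover, ${\cal R}_s\to0$ for $s\in F$, and in $L^1(\Pb_{\vt_1})$
\[
\int_FD^2\dd t-\frac{\delta^2}\eps\,\frac b2\int_F
\frac{t^2f'(\vt_0t)^2}{|g(t)|}\,\dd t\longrightarrow0 .
\]
\end{lemma}
{\bf Proof.} On $[0,T]$ the functions $\gamma_i$, $q$ and $\Ex_{\vt_1}\eta^2$ are
bounded by a power of $1/\eps$. Near $F$ the three linear equations below have
damping at least $c/\eps$. We solve them on nested intervals that begin slightly
to the left of $F$. The initial values then contribute exponentially small terms.

With $\bar\gamma=b/|G_i|$,
\[
(\gamma_i-\bar\gamma)'=-\big[2a+G_i^2(\gamma_i+\bar\gamma)\big]
(\gamma_i-\bar\gamma)+O(\eps).
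\]
This gives the first relation in \eqref{reg}. Hence
$K_i=b\,{\rm sgn}\,g+O(\eps)$ and $\eps B\to b|g|$. The second relation follows
from $(q-\bar q)'=-K_2G_2(q-\bar q)-\bar q'$ and $\bar q'=O(\varphi)$.
Consequently
\[
\rho=G_2(\bar q-q)=O(\varphi),\qquad
\sigma=b\,\delta\,tf'(\vt_0t)/|g|+O(\eps).
\]
Since $\eps=o(\varphi)$, the equation
$(\Ex_{\vt_1}\eta^2)'=-2B\,\Ex_{\vt_1}\eta^2+\sigma^2$ yields
\[
G_2^2\,\Ex_{\vt_1}\eta_t^2=\frac{\delta^2}\eps
\Big(\frac{b\,t^2f'(\vt_0t)^2}{2|g(t)|}+o(1)\Big).
\]
The centred Gaussian process $G_2\eta$ has covariance at most
$Ce^{-c|t-s|/\eps}$ on $F$, so the variance of $\int_FG_2^2\eta^2\dd t$ is
$O(\eps)$. The last claim now follows from $D=\rho m_1+G_2\eta$. Finally,
$\varrho_s\to1$, $\chi(s)-q(s)=O(\varphi^2)$ and
$\Ex_{\vt_1}\eta_s^2=O(\eps\varphi^2)$, so that ${\cal R}_s\to0$.\eop

For $\tau\in\cT$ put $c_\tau=\vt_0^kf^{(k)}(\vt_0\tau)/k!$. The coefficient of
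$Y_\tau^2$ in \eqref{J} is
\[
w_\tau=\iota_\tau\kappa_k\,\frac{\tau^2}{b^2\vt_0^2}\,(b|c_\tau|)^{3/(k+1)} .
\]

\begin{lemma}\label{L7}
Let $\tau\in\cT$ and $I=[\tau-d,\tau+d]\cap[0,T]$. Then
\[
\lim_{d\to0}\limsup_{\eps\to0}\Ex_{\vt_1}
\Big|\int_ID^2\dd t-u^2w_\tau Y_\tau^2\Big|=0 .
\]
\end{lemma}
{\bf Proof.} The point $\tau$ is an isolated zero of $g$. Take $d$ small and put
$s=\tau-d>0$. We first show that
\begin{equation}\label{rho}
e^{-4ad}u^2w_\tau\le\liminf_{\eps\to0}\int_I\rho^2\dd t
\le\limsup_{\eps\to0}\int_I\rho^2\dd t\le e^{4ad}u^2w_\tau .
\end{equation}
Let $h_\tau=(\eps/(b|c_\tau|))^{1/(k+1)}$ and substitute
\[
t=\tau+h_\tau y,\qquad\psi(t)=\frac{\delta\tau}{\vt_0h_\tau}\,\Psi(y).
\]
Let $\mathbb D_R=[-R,R]$ if $\tau<T$ and $\mathbb D_R=[-R,0]$ if $\tau=T$, where
$R\geq1$. Since $\varphi=o(h)$, uniformly on $\mathbb D_R$
\[
\eps G_2=c_\tau h_\tau^k\big(y^k+o(1)\big),\qquad
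\eps S=\frac{\delta\tau}{\vt_0}c_\tau h_\tau^{k-1}\big(ky^{k-1}+o(1)\big).
\]
We have $\delta^2\tau^2/(b^2\vt_0^2h_\tau^3)=u^2w_\tau/(\iota_\tau\kappa_k)$.
So the part of $\cE_I(\psi)$ that comes from $\mathbb D_R$ equals
\begin{equation}\label{resc}
\frac{u^2w_\tau}{\iota_\tau\kappa_k}\int_{\mathbb D_R}
\Big[\big(ky^{k-1}+o(1)-(y^k+o(1))\Psi\big)^2+\Psi'^2\Big]\dd y .
\end{equation}
The form $\int(y^{2k}\Psi^2+\Psi'^2)\dd y$ is coercive on $H^1(\mathbb D_R)$.
Hence the infimum of the integral in \eqref{resc} tends to
$\min{\cal A}_{\mathbb D_R}$. As $R\to\infty$, these minima increase to
$\iota_\tau\kappa_k$, by Lemma \ref{L4}, weak compactness in $H^1_{\rm loc}$ and
lower semicontinuity. Lemma \ref{L2} now gives the lower bound in \eqref{rho}.

For the upper bound take $\psi=\bar q$ where $|t-\tau|\ge Rh_\tau$. There
$S-G_2\psi=0$, and
\begin{align*}
|\eps G_2|&\ge c|t-\tau|^k,&|\eps G_2'|&\le C|t-\tau|^{k-1},\\
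|\eps S|&\le C|\delta|\,|t-\tau|^{k-1},&|\eps S'|&\le C|\delta| .
\end{align*}
Thus $|\bar q'|\le C|\delta|\,|t-\tau|^{-2}$, and this region contributes at most
$CR^{-3}$ to $\cE_I(\psi)$. At $|y|=R$ the rescaled value of $\bar q$ is
$k/y+o(1)$. On $\mathbb D_R$ let $\Psi$ be the minimizer of Lemma \ref{L4} plus
the affine function (a constant if $\tau=T$) that matches these values. The
correction is $O(R^{-2k-2})+o(1)$, so it does not affect the limit of
\eqref{resc} as $\eps\to0$ and then $R\to\infty$. The boundary term in
Lemma \ref{L2} tends to zero by \eqref{reg}. This proves \eqref{rho}.

By \eqref{Dbar}, Lemma \ref{L3}, \eqref{mu1} and Lemma \ref{L6},
\[
\limsup_{\eps\to0}\Ex_{\vt_1}\int_I
\big(D_t-\rho(t)e^{-a(t-s)}m_1(s)\big)^2\dd t\le Cd .
\]
Also $\Ex_{\vt_1}(m_1(s)-Y_\tau)^2\le2\gamma_1(s)+Cd$ and $\gamma_1(s)\to0$.
Together with \eqref{rho} this proves the lemma.\eop

\begin{lemma}\label{L8}
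We have $\Ex_{\vt_1}\big|\int_0^TD^2\dd t-u^2J\big|\to0$.
\end{lemma}
{\bf Proof.} Fix $r>0$. The set $\cT_r=\{\tau\in\cT:n(\vt_0\tau)\ge r/2\}$ is
finite, because zeros of $f$ can accumulate only where $n=0$. For small $d$ the
closed $d$-neighbourhood of $\{g=0\}\cup\{0\}$ in $[0,T]$ consists of the
intervals of Lemma \ref{L7} with $\tau\in\cT_r$ and of finitely many other
disjoint intervals. The latter lie in $\mathbb B_r$, and the left end $s$ of each
of them satisfies $s=0$ or $g(s)\ne0$. By \eqref{basic} and Lemma \ref{L6} they
contribute at most $C\mu(\mathbb B_r)+o(1)$ to $\Ex_{\vt_1}\int D^2\dd t$.

The rest of $[0,T]$ is a finite union of intervals to whose closures
Lemma \ref{L6} applies. It increases to $\{t>0:g(t)\ne0\}$ as $d\to0$. Recall
that $\delta^2/\eps\to0$ if $k=1$ and $\delta^2/\eps=u^2$ if $k=2$. Letting
$\eps\to0$ and then $d\to0$, we see that the upper limit of the expectation in
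the lemma is at most
\[
C\limsup_{\eps\to0}\mu(\mathbb B_r)+C\sum_{\tau\in\cT\setminus\cT_r}w_\tau .
\]
By \eqref{mu2} this tends to $0$ as $r\to0$.\eop

Put $D^u_t=\eps^{-1}[M(\vt_0+\varphi u,t)-M(\vt_0,t)]$. Let $\|\cdot\|$ be the
norm of $L^2[0,T]$, and let $\bar W$ now be the innovation process for $\vt_0$.

\begin{lemma}\label{L9}
Assertion 1 of the theorem holds with $\Delta_\eps=\int_0^TD^1_t\,\dd\bar W_t$
and $J_\eps=\|D^1\|^2$.
\end{lemma}
{\bf Proof.} Fix $v\ne0$. By \eqref{llr} and Lemma \ref{L8}, applied to the pairs
$(0,v)$ and $(v,0)$, the variables $\ln Z_\eps(v)$ are tight under both $\Pb^0$
and $\Pb^v$. So the two laws of $X$ are mutually contiguous.

The variable $J$ is not a statistic, but it can be approximated by statistics.
It is a Borel function of the path $X^0_t=\int_0^tg(s)Y_s\dd s$, because the
points of $\cT$ are isolated zeros and $Y$ is continuous. Choose bounded
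continuous functions $\Phi_j$ on $C[0,T]$ with $\Phi_j(X^0)\to J$ in probability.
The law of $(X^0,J)$ is the same under $\Pb^0$ and $\Pb^v$, and
$\sup_t|X_t-X_t^0|\to0$ in probability under both. If $j(\eps)\to\infty$ slowly
enough, then $\Phi_{j(\eps)}(X)-J\to0$ under both. Consequently, for a statistic
$\xi_\eps$ and a constant $c$, contiguity shows that $\xi_\eps-cJ\to0$ under
$\Pb^v$ if and only if this holds under $\Pb^0$.

Lemma \ref{L8} now gives $\|D^u-D^v\|^2-(u-v)^2J\to0$ under $\Pb^0$ for all
$u,v$, and $J_\eps-J\to0$ under every $\Pb^v$. Therefore
\[
\|D^u-uD^1\|^2=(1-u)\|D^u\|^2+u\|D^u-D^1\|^2-u(1-u)\|D^1\|^2\longrightarrow0
\]
in $\Pb^0$-probability. By \eqref{llr} we obtain the expansion of
$\ln Z_\eps(u)$ for each $u$. It is uniform on compact sets, because
\eqref{der} and $Z_\eps(0)=1$ make $Z_\eps$ tight in $C[-R,R]$.

We identify the limit law by the argument of \cite{LY}, Chapter 6. The pairs
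$(\Delta_\eps,J_\eps)$ are tight. Let $(\Delta,J')$ be a limit along a
subsequence, so that $J'$ has the law of $J$. By Le Cam's third lemma, for every
bounded continuous $\Phi$ and every $v$,
\[
\Ex\,\Phi(J')\,e^{v\Delta-v^2J'/2}=\lim\Ex^v\Phi(J_\eps)=\Ex\,\Phi(J').
\]
Hence $\Ex(e^{v\Delta}|J')=e^{v^2J'/2}$, and the conditional law of $\Delta$
given $J'$ is ${\cal N}(0,J')$.\eop

We turn to large values of $u$. For $k=1$ the information can be arbitrarily
small, and an exceptional event has to be removed.

\begin{lemma}\label{L10}
For each $p<p_*$ there are $\nu>0$ and events $A_R\in{\cal F}_T$, $R\ge1$, such
that for all small $\eps$, all $R\ge1$ and all $u\in\UU_\eps$ with $|u|\ge R$,
\[
\Pb^0(A_R^c)\le CR^{-p},\qquad
\Ex^0\big[Z_\eps^{1/2}(u);A_R\big]\le Ce^{-c|u|^\nu}.
\]
\end{lemma}
{\bf Proof.} Here $\delta=\varphi u$, $\vt=\vt_0+\delta$ and
$g_\vt(t)=f(\vt t)$. For $A,A'\in{\cal F}_T$ the Cauchy--Schwarz inequality gives
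\begin{equation}\label{test}
\Ex^0\big[Z_\eps^{1/2}(u);A\big]\le\Pb^0(A')^{1/2}+\Pb^u(A\setminus A')^{1/2}.
\end{equation}

{\it A quadratic test.} Let $H(\vt,t)=(g_\vt(t)^2-g(t)^2)/\delta$, extended to
$\vt=\vt_0$ by $t\,(f^2)'(\vt_0t)$. This function is continuous, and it is
Lipschitz in $t$ uniformly in $\vt$. For no $\vt$ does it vanish identically. For
$\vt=\vt_0$ this holds because $f$ is not constant on $[0,\vt_0T]$. For
$\vt\ne\vt_0$ we would otherwise have $f^2(z)=f^2(\theta z)$ on $[0,\vt_0T]$ with
some $\theta\in(0,1)$, and iteration would give $f^2(z)=f^2(0)$. Thus
$\inf_\vt\int_0^TH^2\dd t>0$.

For $t_j=2\eps j$, $0\le j<\lfloor T/(2\eps)\rfloor$, put
\begin{align*}
\xi_j&=\eps^{-3/2}\big(X_{t_j+2\eps}-2X_{t_j+\eps}+X_{t_j}\big),\\
Q&=\sqrt\eps\sum_jH(\vt,t_j)\Big(\xi_j^2-2-\tfrac23b^2g(t_j)^2\Big).
\end{align*}
We have $\dd(g_\vt Y)=(g_\vt'-ag_\vt)Y\dd t+bg_\vt\dd V$. So under $\Pb^u$ the
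variable $\xi_j$ equals
\[
\frac{W_{t_j+2\eps}-2W_{t_j+\eps}+W_{t_j}}{\sqrt\eps}
+\frac{b\,g_\vt(t_j)}{\eps^{3/2}}\int_{t_j}^{t_j+2\eps}
\big(\eps-|t-t_j-\eps|\big)\dd V_t
\]
up to a Gaussian error with $L^2$-norm $O(\sqrt\eps)$. These main terms are
independent and centred, with variances $2+\frac23b^2g_\vt(t_j)^2$. It follows
that $\Ex^0Q^2\le C$ and $\Ex^u(Q-Q_\vt)^2\le C$, where
\[
Q_\vt=\tfrac23b^2\sqrt\eps\,\delta\sum_jH(\vt,t_j)^2,\qquad
|Q_\vt|\ge c|\delta|/\sqrt\eps .
\]
A polynomial of degree two in Gaussian variables with bounded second moment has
exponential tails (\cite{Ja}, Theorem 6.7). So \eqref{test} with
$A'=\{|Q|>|Q_\vt|/2\}$ gives
\begin{equation}\label{ld}
\Ex^0Z_\eps^{1/2}(u)\le C\exp\big(-c|u|\varphi/\sqrt\eps\big).
\end{equation}
For $k=2$ this proves the lemma, with $A_R$ the whole space.

{\it A linear test.} Let $k=1$, so that $h=\sqrt\eps$ and
$\varphi/\sqrt\eps=\sqrt h$. Choose distinct $\tau_1,\dots,\tau_l\in\cT$ and
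$\nu\in(0,1/4)$ with $l(1-4\nu)\ge p$. Take bounded kernels
${\cal K}_0,{\cal K}_1$ on $[-1,0]$ such that $\int y^j{\cal K}_i(y)\dd y$ equals
$1$ for $i=j$ and $0$ for $i\ne j$, where $i,j\in\{0,1\}$. Put
\[
U_i(\tau)=\frac1{h^2}\int_{\tau-h}^\tau{\cal K}_i\Big(\frac{t-\tau}h\Big)\dd X_t,
\qquad A_R=\bigcup_{j\le l}\big\{|U_1(\tau_j)|\ge R^{4\nu-1}\big\}.
\]
Let $\tau$ be one of the $\tau_j$. On $[\tau-h,\tau]$ we have
$|g_\vt|\le C(h+|\delta|)$ and $\Ex(Y_t-Y_\tau)^2\le Ch$. Hence, under $\Pb^u$,
\begin{equation}\label{U}
U_0=h^{-1}g_\vt(\tau)Y_\tau+e_0,\qquad U_1=g_\vt'(\tau)Y_\tau+e_1,
\end{equation}
where $e_0,e_1$ are jointly Gaussian with $L^2$-norms at most
$C\sqrt h\,(1+|u|\sqrt h)$. Under $\Pb^0$ the covariance matrix of the Gaussian
vector $(U_1(\tau_j))_{j\le l}$ has a non-degenerate limit. Its density is
therefore bounded, and $\Pb^0(A_R^c)\le CR^{-l(1-4\nu)}\le CR^{-p}$.

Let $|u|\ge R$. If $|u|\sqrt h\ge|u|^\nu$, the second bound of the lemma follows
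from \eqref{ld}. Otherwise $|u|\le h^{-2/3}$ and $|\delta|\le h^{5/6}$. Then
$\theta=g_\vt(\tau)/(\delta g_\vt'(\tau))$ is uniformly close to $\tau/\vt_0$,
and by \eqref{U}
\[
h^{-1/2}U_0=\theta u\,U_1+e,\qquad
\Ex^ue^2\le C(1+|u|\sqrt h)^4\le C|u|^{4\nu},
\]
with $e$ Gaussian. On $A=\{|U_1(\tau)|\ge R^{4\nu-1}\}$ we have
$|\theta uU_1|\ge2c_2|u|^{4\nu}$ for some $c_2>0$. Take
$A'=\{h^{-1/2}|U_0|>c_2|u|^{4\nu}\}$. Since $\Ex^0U_0^2\le Ch$, and
$|e|\ge c_2|u|^{4\nu}$ on $A\setminus A'$, both probabilities in \eqref{test} are
at most $C\exp(-c|u|^{4\nu})$. It remains to sum over
$\tau_1,\dots,\tau_l$.\eop

We can now finish the proof of the theorem. Fix $p<p_*$. For every unit interval
$\mathbb I\subset\UU_\eps$ and $0<y\le1$,
\[
\sup_{\mathbb I}Z_\eps^{1/2}\le\frac1y\int_{\mathbb I}Z_\eps^{1/2}\dd u
+\Big(y\int_{\mathbb I}\big(\partial_uZ_\eps^{1/2}\big)^2\dd u\Big)^{1/2}.
\]
Suppose that $\mathbb I$ lies at distance $r\ge R$ from the origin. By
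Lemma \ref{L10} and \eqref{der}, a suitable choice of $y$ gives
$\Ex^0[\sup_{\mathbb I}Z_\eps^{1/2};A_R]\le Ce^{-cr^\nu}$. Put
\[
\Sigma_R=\sup\big\{|u|^3Z_\eps(u):\ u\in\UU_\eps,\ |u|\ge R+1\big\},
\]
with $\sup\emptyset=0$. Summing over unit intervals we obtain
$\Ex^0[\Sigma_R^{1/2};A_R]\le Cy_R$, where $y_R=e^{-cR^\nu}$. On the other hand,
\eqref{der} and $Z_\eps(0)=1$ give
\[
\Pb^0\Big(\int_0^1Z_\eps\dd u<\frac{y_R}4\Big)
\le\Pb^0\Big(\inf_{[0,y_R]}Z_\eps^{1/2}<\frac12\Big)\le Cy_R^2 .
\]
By Markov's inequality, for all small $\eps$ and all $R\ge1$,
\begin{equation}\label{tail}
\Pb^0\Big(\Sigma_R>\frac1R\min\Big\{1,\int_0^1Z_\eps\dd u\Big\}\Big)\le CR^{-p}.
\end{equation}

Let $u_\eps^*=\varphi^{-1}(\vt_\eps^*-\vt_0)$. Outside the event in \eqref{tail},
all maximizers of $Z_\eps$ lie in $[-R-1,R+1]$, and the posterior integral of
$1+|u|$ over the complement of this interval is at most $C/R$. On the interval
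itself, $Z_\eps(u)$ is uniformly close to $\exp(u\Delta_\eps-u^2J_\eps/2)$ by
Lemma \ref{L9}, and the prior density is asymptotically constant. The mode and
the mean of this Gaussian function equal $\Delta_\eps/J_\eps$, and $J>0$ a.s.
Letting $\eps\to0$ and then $R\to\infty$, we get
$u_\eps^*=\Delta_\eps/J_\eps+o_P(1)$ for both estimators. This is assertion 2.

The bound \eqref{tail} also gives $\Pb^0(|u_\eps^*|>R)\le CR^{-p}$ for each
$p<p_*$. So $|u^*_\eps|^p$ is uniformly integrable for each $p<p_*$, and these
moments converge to finite limits. If $p\ge p_*$, then $k=1$ and $J$ is a
positive definite quadratic form in a non-degenerate Gaussian vector of dimension
$p_*$. Hence $\Ex J^{-p/2}=\infty$, and $\Ex^0|u_\eps^*|^p\to\infty$ by Fatou's
lemma. This is assertion 3.

The inequality \eqref{lam} is the local asymptotic minimax theorem, which holds
in every LAMN model with $J>0$ a.s.\ (\cite{Je}; \cite{H}, Chapter 7). By Le
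Cam's third lemma, $(\Delta_\eps,J_\eps)\Rightarrow(uJ+\zeta\sqrt J,J)$ under
$\Pb^u$. Assertion 2 and contiguity then give
$u_\eps^*-u\Rightarrow\zeta/\sqrt J$ under $\Pb^u$. By \eqref{hel} the same is
true when $u$ is replaced by any convergent sequence $u_\eps$. Hence
$\Ex^u{\cal L}(u_\eps^*-u)\to\Ex{\cal L}(\zeta/\sqrt J)$ uniformly on $[-R,R]$.
The theorem is proved.\eop

\section{Discussions}

For a positive $f\in C^2$ the set $\cT$ is empty and $J={\rm I}_0$. Theorem
\ref{T1} then reduces to the theorem of \cite{ChK}, with the information
\eqref{I0} of \cite{K19}. No separate identifiability condition is needed, since
it follows from $f$ being non-constant on $[0,\vt_0T]$.

Under ${\cal C}_1$ the information is asymptotically concentrated at the simple
zeros. Estimators with the rate $\sqrt\eps$, such as those based on quadratic
variation, lose a factor $\eps^{-1/4}$ in this case. The faster rate comes with
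heavy tails, because $Y$ may be small at all these zeros. If exactly one simple
zero is observed and $y_0=0$, then $\zeta/\sqrt J$ has a Cauchy law. The mean
square errors of the MLE and BE are of order $\eps^{3/2}$ if and only if at least
three simple zeros are observed. For the harmonic signal of Example 1 this means
$\vt_0T\ge5/4$.

The theorem is stated for a fixed $\vt_0$. The information \eqref{J} is
discontinuous in $\vt_0$ at the values for which a simple zero (under
${\cal C}_1$) or a double zero (under ${\cal C}_2$) reaches the end point $T$. At
such a value this zero is counted with the weight $1/4$ or $1/6$ respectively.

Among $C^3$ signals that are not constant on $[0,\vt_0T]$, one situation is not
covered: less than one period is observed, and $f$ has simple zeros but none in
$(0,\vt_0T]$. We have also not studied the joint limit $\eps\to0$,
$T\to\infty$.

\end{document}
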